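# Multiinformation and the problem of the order of fitting marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given three marginals of a measure with finite multiinformation, one may look for their extension of least multiinformation by iterative proportional fitting, started at the product measure. We determine how long a marginal may be neglected. Let $\ell$ be nondecreasing and suppose that, for large $n$, each marginal is fitted within the $\ell(n)$ steps following step $n$. Convergence to the minimizer is guaranteed iff $\sum_n 1/(n\sqrt{\ell(n)})=\infty$. Thus delays of order $\ln^2 n$ are harmless, while delays of order $\ln^{2+\varepsilon}n$ are not. The counterexample has three countable variables of finite entropy. Its marginals converge to the prescribed ones, but the multiinformation stays above the minimum.

## Introduction

Studený [12, Consequence 3] proved that two consonant measures with finite multiinformation have a conditional product, and that it has the least multiinformation among their common extensions. This holds on arbitrary measurable spaces. The conditional product is obtained from the product of the one-dimensional marginals by two steps of the iterative proportional fitting procedure (IPFP), taken in either order. The same paper points to IPFP as a way to minimize multiinformation under more constraints. It also mentions the choice of the order in which marginals are composed in an expert system.

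We ask how much of this freedom of order survives with three marginals, when infinitely many steps may be needed. Suppose that after step $n$ no marginal waits more than $\ell(n)$ steps, with $\ell$ nondecreasing. We show that IPFP reaches the minimizer for all such orders, and for all triples of marginals of a measure with finite multiinformation, exactly when
$$\sum_{n\ge1}\frac1{n\sqrt{\ell(n)}}=\infty .$$

The convergence results for IPFP on which we comment here concern the cyclic order. Csiszár [4] treated finite spaces. For general spaces there are results under additional assumptions: for two marginals by Rüschendorf [10], by Nutz and Wiesel [8] and in [14], and for more constraints by Bhattacharya [1], Carlier [3], and Eckstein and Lakhal [5].

The closest work on irregular orders concerns orthogonal projections in Hilbert space. There, norm convergence holds for bounded delays (Sakai [11]) and for quasi-normal orders, whose delays may grow slowly ([7], see also [13]). It fails for some unrestricted orders (Paszkiewicz [9], Kopecká and Müller [6]). We know of no earlier result, in either setting, which gives the exact admissible growth of the delays. We borrow two ideas from the Hilbert space theory. The product estimated in Section 2 has a counterpart in the proof of Boyle and Dykstra [2]. Passing a fixed quantity through infinitely many stages with summable losses is the plan of [9] and [6].

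Section 1 introduces the procedure. Section 2 proves that divergence of the series suffices, on arbitrary measurable spaces. Sections 3 and 4 contain the matching counterexample: first the marginals, then the order. Section 5 states the resulting characterization and gives bounds, which do not match, for four or more marginals.

## 1. Basic definitions and auxiliary facts

As in [12], $H(P,Q)$ is the relative entropy, $P^A$ is a marginal of $P$, and $M(P)=H(P,\prod_iP^{\{i\}})$ is the multiinformation. The Hellinger distance is defined by $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Neither $H$ nor $h$ increases under marginalization, and $h^2\le H$ for probability measures.

We work in the following situation.

**(S)** $P$ is a probability measure on a finite product of measurable spaces indexed by $N$, and $M(P)<\infty$. Nonempty sets $A_1,\dots,A_m$ cover $N$. We put $\mu_j=P^{A_j}$, $R=\prod_iP^{\{i\}}$ and
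$$\Phi=\{Q:\ M(Q)<\infty,\ Q^{A_j}=\mu_j\text{ for }j=1,\dots,m\}.$$

On $\Phi$ we have $M(Q)=H(Q,R)$. The measures with marginals $\mu_j$ form a convex set closed in variation. By [4, Theorems 2.1 and 2.2], $M$ therefore has a unique minimizer $P^*$ on $\Phi$, and $H(Q,P^*)\le M(Q)-M(P^*)$ for all $Q\in\Phi$. In particular $P\ll P^*$.

*Definition 1.* An *order* is a sequence $j_1,j_2,\dots$ in $\{1,\dots,m\}$. Its *fitting sequence* is given by $P_0=R$ and
$$dP_n=e^{\delta_n}\,dP_{n-1},\qquad \delta_n=\ln\frac{d\mu_{j_n}}{dP_{n-1}^{A_{j_n}}}.$$
We write
$$d_n=\int\delta_n\,d\mu_{j_n},\qquad h_n=h(P_n,P_{n-1}),\qquad a_n=\max_j h(P_n^{A_j},\mu_j).$$

The next two lemmas collect standard facts.

**Lemma 1.** The fitting sequence is well defined, and for every $Q\in\Phi$
$$M(Q)=d_1+\dots+d_n+H(Q,P_n).\tag{1}$$
In particular $\sum d_n<\infty$.

*Proof.* Suppose $H(Q,P_{n-1})<\infty$. Then $d_n=H(\mu_{j_n},P_{n-1}^{A_{j_n}})$ is finite, so $\delta_n$ exists and is $Q$-integrable. Hence $Q\ll P_n$. Integrating $\ln(dQ/dP_{n-1})=\delta_n+\ln(dQ/dP_n)$ with respect to $Q$ gives the induction step. ∎

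**Lemma 2.** We have $h_n=h(\mu_{j_n},P_{n-1}^{A_{j_n}})\le\sqrt{d_n}$. If $j_{n+1}=j_{n-1}$, then $h_{n+1}\le h_n$.

*Proof.* The equality holds because $dP_n/dP_{n-1}$ depends only on the coordinates in $A_{j_n}$. If $j_{n+1}=j_{n-1}=j$, then $h_{n+1}=h(P_{n-1}^{A_j},P_n^{A_j})\le h_n$. ∎

Put $\varphi(t)=t+e^{-t}-1\ge0$. We shall use the inequalities
$$\int\varphi(\delta_n)\,d\mu_{j_n}\le d_n,\qquad |t|\le\varphi(t)+\sqrt{2\varphi(t)}.\tag{2}$$
The first follows from $\int e^{-\delta_n}d\mu_{j_n}\le1$. For $t\le0$ the second follows from $\varphi(t)\ge t^2/2$. For $t\ge0$ it says $(1-e^{-t})^2\le2\varphi(t)$, which is seen by differentiation.

*Definition 2.* A *delay function* is a nondecreasing map $\ell$ of the positive integers into themselves. An order is *$\ell$-regular* if, for all sufficiently large $n$, each of $1,\dots,m$ occurs among $j_{n+1},\dots,j_{n+\ell(n)}$.

## 2. Orders which lead to the minimum

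Put $S_n=1+\sum_{k\le n}\sqrt{d_k}$.

**Lemma 3.** Assume (S). If every index occurs in the order and $\liminf a_nS_n=0$, then $H(P^*,P_n)\to0$.

*Proof.* Let $n$ run through a subsequence on which $a_nS_n\to0$, and let it be so large that all indices have been used. Then the densities $\rho_j=dP_n^{A_j}/d\mu_j$ exist. On $\{\rho_j>4\}$ we have $\rho_j\le4(\sqrt{\rho_j}-1)^2$, so $P_n\{\rho_j>4\}\le4a_n^2$.

Let $P_n'$ be the restriction of $P_n$ to the set where all $\rho_j\le4$. Then $h(P_n',P_n)^2\le4ma_n^2$. The densities $f_{n,j}=d(P_n')^{A_j}/d\mu_j$ satisfy $0\le f_{n,j}\le4$, and in $L^2(\mu_j)$
$$\|f_{n,j}-1\|_2\le3\,\|\sqrt{f_{n,j}}-1\|_2\le9\sqrt m\,a_n .$$

Let $F_n=dP_n'/dR$ and $\psi_j=\sum_{k:\,j_k=j}\varphi(\delta_k)$. By (2), $\psi_j\in L^1(\mu_j)$. Using (2) again and the Schwarz inequality,
$$\int F_n\ln F_n\,dR=\sum_{k\le n}\int\delta_kf_{n,j_k}\,d\mu_{j_k}\le\sum_{k\le n}d_k+\sum_j\int\psi_j|f_{n,j}-1|\,d\mu_j+9\sqrt{2m}\,a_nS_n .$$
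The $f_{n,j}$ are bounded and tend to $1$ in measure, so the right side tends to $d=\sum_kd_k$.

Consequently the $F_n$ are uniformly integrable, and a further subsequence converges weakly in $L^1(R)$. Its limit is the density of a measure $Q$ with marginals $\mu_j$. The functional $\int F\ln F\,dR$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $M(Q)\le d$.

By (1), every member of $\Phi$ has multiinformation at least $d$. So $Q=P^*$ and $M(P^*)=d$, and (1) gives the assertion. ∎

**Proposition 1.** Assume (S) and let the order be $\ell$-regular. Put $\kappa=1/2$ if $m=3$ and $\kappa=1$ otherwise. If $\sum_n1/(n\,\ell(n)^\kappa)=\infty$, then $H(P^*,P_n)\to0$. In particular $P_n\to P^*$ in variation.

*Proof.* a) Consider $w$ consecutive steps which use all indices, and let $E$ be the sum of their $d_n$. We claim that one of these steps satisfies
$$a_n\le w^{\kappa-1/2}\sqrt E .\tag{3}$$
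For $\kappa=1$ take the last step and use the triangle and Schwarz inequalities.

Let $m=3$. Divide the $w$ steps into maximal groups of consecutive equal indices. Within a group, only the first step can change the measure. Some three successive groups have distinct indices, since otherwise only two indices would occur. Let $s$ and $t$ be the first steps of the second and third of these groups. Each of the three marginals is then correct for one of $P_{s-1}$, $P_s=P_{t-1}$, $P_t$. Hence $a_s\le\max(h_s,h_t)\le\sqrt E$.

b) Put $\ell_i=\ell(2^{i+1})$ and $B_i=\sum_{2^i<n\le2^{i+1}}d_n$. By Cauchy's condensation test, $\sum_i\ell_i^{-\kappa}=\infty$. This remains true when we keep only the large $i$ with $\ell_i\le2^i$.

For such $i$, the block $2^i<n\le2^{i+1}$ contains at least $2^i/(2\ell_i)$ disjoint intervals of length $\ell_i$, and each of them uses all indices. Applying (3) to the interval with least $E$, we find a step $n(i)$ in the block with
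$$a_{n(i)}\le\sqrt2\,\ell_i^{\kappa}\,2^{-i/2}\sqrt{B_i}.$$
Further, $S_{n(i)}\le2^{i/2}b_i$, where
$$b_i=2^{-i/2}(1+\sqrt{d_1})+\sum_{0\le k\le i}2^{-(i-k)/2}\sqrt{B_k}.$$
The sequence $(\sqrt{B_i})$ is square summable, and hence so is $(b_i)$. Therefore
$$\sum_i\ell_i^{-\kappa}a_{n(i)}S_{n(i)}\le\sqrt2\sum_ib_i\sqrt{B_i}<\infty .$$
It follows that $\liminf a_nS_n=0$, and Lemma 3 applies. ∎

## 3. Marginals carried by a chain of Möbius bands

In this section and the next, $\ell$ is a fixed delay function with
$$\sum_n\frac1{n\sqrt{\ell(n)}}<\infty .\tag{4}$$
We construct a graph on three disjoint countable vertex classes $X,Y,Z$. Its triangles are points of $X\times Y\times Z$. Its edges, of the *kinds* $XY$, $XZ$ and $YZ$, will support the three prescribed marginals.

Put $V_k=Y$ for even $k$ and $V_k=Z$ for odd $k$. For each $k\ge0$ there will be a four-cycle $x_0^k\,u_0^k\,x_1^k\,u_1^k$ with $x_i^k\in X$ and $u_i^k\in V_k$, called *ring $k$*. The lower indices of ring vertices are read modulo 2. The edges of ring $k$ have the kind $c_k=XV_k$, so $c_{k+1}=c_{k-1}$.

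Start with ring 0 and a vertex $o\in Z$. *Band 0* consists of the two positive triangles $x^0_{i+1}u^0_io$ and the two negative triangles $x^0_iu^0_io$.

Let $k\ge1$, and write $x_i,u_i$ for the vertices of ring $k-1$. Take new vertices $w_i\in V_k$ and $t_i\in V_{k-1}$ for $i\in\mathbb Z_4$, and two new vertices $s_0=s_1$ and $s_2=s_3$ in $X$. *Band $k$* consists of the following 24 triangles, where $i\in\mathbb Z_4$:

| positive | negative |
|---|---|
| $\alpha_i=x_i\,u_i\,w_i$ | $\alpha_i'=x_{i+1}\,u_i\,w_i$ |
| $\beta_i=x_{i+1}\,t_{i+1}\,w_i$ | $\beta_i'=x_i\,t_i\,w_i$ |
| $\gamma_i=s_{i-1}\,t_i\,w_i$ | $\gamma_i'=s_i\,t_{i+1}\,w_i$ |

Define ring $k$ by $(x_0^k,u_0^k,x_1^k,u_1^k)=(s_0,w_0,s_2,w_2)$. Geometrically, band $k$ is a Möbius band with central circle ring $k-1$ and boundary ring $k$. The chain is the usual telescope of degree-two maps of the circle.

Finally, join each ring edge to a new vertex of its own in the third class. The resulting triangles are called *ballasts*. Edges of a band which belong to no ring are called *inner*. Put $v=2^{-k}$ on the positive triangles of band $k$, $v=-2^{-k}$ on its negative triangles, and $v=0$ on ballasts.

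**Lemma 4.**

a) Any three mutually adjacent vertices form one of the listed triangles.

b) An inner edge lies in exactly two triangles. They belong to the same band and have opposite signs. Any two triangles of a band are connected through at most 23 inner edges.

c) The edge $x_i^ku_i^k$ lies in one negative triangle of band $k$, two positive triangles of band $k+1$, one ballast, and no other triangle. For $x^k_{i+1}u^k_i$ the same holds with the signs reversed.

*Proof.* a) Add the vertices in the order of their introduction, taking the $w$'s, $t$'s and $s$'s of each band in turn. The earlier neighbours of $w_i$, $t_i$, $s_0$, $s_2$ induce, respectively, the paths
$$x_i\,u_i\,x_{i+1},\qquad w_{i-1}\,x_i\,w_i,\qquad w_0\,t_1\,w_1\,t_2\,w_2,\qquad w_2\,t_3\,w_3\,t_0\,w_0 .$$
Those of $o$ induce ring 0, and those of a ballast vertex induce one edge. The triangles so created are exactly the listed ones.

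b) Band 0 is clear. In the other bands the inner edges and their triangles are
$$u_iw_i:\ \alpha_i,\alpha_i';\qquad x_iw_i:\ \alpha_i,\beta_i';\qquad x_{i+1}w_i:\ \beta_i,\alpha_i';\qquad x_it_i:\ \beta_{i-1},\beta_i';$$
$$t_iw_i:\ \gamma_i,\beta_i';\qquad t_{i+1}w_i:\ \beta_i,\gamma_i';\qquad s_it_{i+1}:\ \gamma_{i+1},\gamma_i';\qquad s_iw_i\ (i\text{ odd}):\ \gamma_i,\gamma_i'.$$
The cycle $\alpha_i,\alpha_i',\beta_i,\beta'_{i+1},\alpha_{i+1},\dots$ passes through 16 triangles, and the other eight are attached to it.

c) This is read from the table. ∎

We turn to the weights. Put $\eta=10^{-5}$ and
$$q_k=\min_{0\le i\le k}\ell(2^i)(3/2)^{k-i}.$$
Then $q_k\le\ell(2^k)$ and $q_k\le q_{k+1}\le\frac32q_k$. Moreover,
$$q_k^{-1/2}\le\sum_{i\le k}\ell(2^i)^{-1/2}(2/3)^{(k-i)/2},$$
so $\sum q_k^{-1/2}<\infty$ by (4). For a sufficiently large constant $C$, the integers $r_k=\lceil\max(C,q_k/8)\rceil$ therefore satisfy
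$$r_k\le r_{k+1}\le2r_k,\qquad r_k=O((3/2)^k),\qquad\sum_{k\ge0}r_k^{-1/2}\le\eta,\qquad4r_k+2\le\ell(2^k)\ \text{ for large }k.\tag{5}$$
Put
$$\varepsilon_k=\frac1{\eta\sqrt{r_k}},\qquad g_k=\sum_{i\ge k}\varepsilon_i\le1 .$$

Given a parameter $L\ge\ln r_0$, define a weight $p$ on the triangles as follows.

- The triangles of band 0 have weight $1$.
- In band $k\ge1$, positive triangles have weight $g_k2^{-k}$ and negative triangles have weight $8\cdot2^{-k}$.
- The ballasts on ring $k$ have weight $r_k2^{-k}$, except that the ballast on $x_1^0u_0^0$ has weight $e^L$.

The weights decrease geometrically in $k$. So their sum $T$ is finite, and $P=p/T$ has finite entropy. We prescribe the three two-dimensional marginals of $P$; then (S) holds.

From now on we multiply measures by $T$. We write $p_n=TP_n$, and we likewise multiply $d_n$ and $h^2$ by $T$ without changing their names. Lemma 2 and (2) remain valid. For an edge $e$ or a vertex $y$, the symbols $p(e)$, $p_n(e)$, $p(y)$ denote marginal values. The symbol $O$ now refers to $L\to\infty$, with constants depending only on the sequence $(r_k)$.

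**Lemma 5.**

a) $TP^*=p+\lambda^*v$, where $\lambda^*\in[0,1)$ does not depend on $L$.

b) Let the order begin with $XY,YZ,XZ$, and put $D=T\cdot H(P,P_3)$. Then $D\le2L+O(1)$.

*Proof.* a) By Lemma 4a, any $Q\in\Phi$ is carried by the triangles. Each ballast has an edge lying in no other triangle, so $TQ=p$ on ballasts. By Lemma 4b, $TQ-p$ is a multiple of $v$ on each band. By Lemma 4c, the multiples are equal. Conversely, $v$ has sum zero over every edge.

Since $g_k\to0$, the function $p+\lambda v$ is nonnegative exactly for $0\le\lambda\le1$. The entropies are finite, so minimizing $M$ means minimizing $\sum(p+\lambda v)\ln(p+\lambda v)$. The terms depending on $\lambda$ do not involve $L$. Finally, $P\ll P^*$ excludes $\lambda^*=1$.

b) For a triangle $\omega=xyz$ we have $p_2(\omega)=p(xy)p(yz)/p(y)$. Hence
$$\frac{p(\omega)}{p_3(\omega)}=\frac{p(\omega)}{p(xz)}\cdot\frac{p_2(xz)}{p_2(\omega)}\le\frac{p_2(xz)}{p_2(\omega)}\le\frac{p(y)}{p(xy)}\cdot\frac{p(z)}{p(yz)} .$$
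For a ballast on ring 0 we have $p_2(xz)=p_2(\omega)$, because $z$ has only one neighbour in $Y$. These four triangles contribute at most zero to $D$.

For the other triangles with $y\ne u_0^0$, the last bound is independent of $L$ and is $O(p(\omega)^{-2})$. Together they contribute $O(1)$.

For the other triangles on $x_1^0u_0^0$ the bound is $O(1)$, and for those on $x_0^0u_0^0$ it is $O(e^L)$. The latter have total weight $1+g_1\le2$. This proves the estimate. ∎

For such an order, $p_n$ is positive on all triangles, and for $n\ge3$ it vanishes elsewhere. Put $\xi_n=\ln(p_n/p)$ on the triangles. By (1),
$$\sum_{n\ge4}d_n\le D,\qquad\sum_\omega p(\omega)\bigl(e^{\xi_n(\omega)}-1-\xi_n(\omega)\bigr)\le D\quad(n\ge3).\tag{6}$$

## 4. An order which misses the minimum

We follow the quantities
$$\sigma_k(n)=\sum_{\omega\text{ in bands }0,\dots,k}v(\omega)\,\xi_n(\omega).$$
By Lemma 4, the restriction of $v$ to these bands has sum $\pm2^{-k}$ over each edge of ring $k$ and sum zero over every other edge. Hence $\sigma_k$ can change only at a step of kind $c_k$, and then
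$$|\sigma_k(n)-\sigma_k(n-1)|\le2^{-k}\sum_{e\text{ in ring }k}|\delta_n(e)|.\tag{7}$$

The first step makes $\sigma_0$ close to $L$. The order will pass this value from $\sigma_{k-1}$ to $\sigma_k$ by fitting $c_k$ often and $c_{k-1}$ seldom. The total loss will be a small fraction of $L$, and this will prevent $\sigma_0$ from ever returning to its value at $P^*$.

*Definition 3.* The first two steps have the kinds $XY$ and $YZ$. They are followed by *phases* $k=1,2,\dots$. A *run* of phase $k$ consists of the pair of steps $c_k,YZ$ repeated $r_k$ times. Consecutive runs of phase $k$ are divided by a single step of kind $c_{k-1}$, called a *separator*.

A run is *quiet* if the sum of $d_n$ over the run and the step following it is at most
$$\tau_k=(\varepsilon_k/400)^2\,2^{-k}.$$
Phase $k$ ends with the first quiet run whose number within the phase is at least $2^k$. Its last step is denoted by $n_k$, and $n_0=2$.

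The definition is not circular: the step following a run has the kind $c_{k-1}=c_{k+1}$ whether or not the phase ends. Every phase is finite because $\sum d_n<\infty$.

Let $E_k$ be the sum of $d_n$ over the steps $n\ge4$ of phase $k$, and let $\nu_k$ be the number of its separators. A run with number at least $2^k$ which is followed by a separator is not quiet. Therefore
$$\nu_k\le2^k+E_k/\tau_k,\qquad\sum_kE_k\le D.\tag{8}$$

**Lemma 6.** This order is $\ell$-regular.

*Proof.* Let step $n$ belong to phase $k\ge2$; then $n\ge2^k$. The next $2r_{k+1}+2$ steps lie in phases $k$ and $k+1$. Within these two phases, no kind is absent for more than $2r_{k+1}+1$ consecutive steps. For large $k$, (5) gives $2r_{k+1}+2\le4r_k+2\le\ell(n)$. ∎

**Lemma 7.** For $k\ge1$, every positive triangle $\omega$ of band $k$ satisfies $\xi_{n_k}(\omega)\ge\ln(\varepsilon_k/2)$.

*Proof.* Put $n=n_k$ and $\Delta=p_n-p$. The $YZ$-marginal of $p_n$ is correct, so $\Delta=0$ on all ballasts.

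The last run is quiet. Hence the $c_{k-1}$-marginal has Hellinger error at most $\sqrt{d_{n+1}}\le\sqrt{\tau_k}$. By Lemma 2, the Hellinger step lengths are nonincreasing from the second step of the run on. Thus $h_n^2\le\tau_k/(2r_k-1)$. The $c_k$-marginal was correct at step $n-1$, so its error is at most $\sqrt{\tau_k/r_k}$.

A Hellinger error of at most $h$ implies $|\Delta(e)|\le h\,(2\sqrt{p(e)}+h)$ for every edge of the respective kind. Inner edges of band $k$ have $p(e)\le9\cdot2^{-k}$. Edges of ring $k$ have the kind $c_k$, and $p(e)\le(r_k+9)2^{-k}\le9r_k2^{-k}$. In both cases
$$|\Delta(e)|\le\zeta,\qquad\text{where }\ \zeta=\tfrac7{400}\,\varepsilon_k2^{-k}.$$

Let $\omega_0$ be the negative triangle of band $k$ on the edge $x_0^ku_0^k$. The two triangles of band $k+1$ on this edge have total weight $g_{k+1}2^{-k}$. Since $p_n\ge0$ on them,
$$\Delta(\omega_0)\le\zeta+g_{k+1}2^{-k}.$$
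By Lemma 4b, $\Delta(\omega)+\Delta(\omega_0)$ is an alternating sum of at most 23 values $\Delta(e)$ on inner edges. Consequently
$$p_n(\omega)\ge(g_k-g_{k+1})2^{-k}-24\zeta\ge\tfrac12\varepsilon_k2^{-k}.$$
It remains to use $p(\omega)\le2^{-k}$. ∎

**Lemma 8.** Let $W_k$ be the sum of the absolute changes of $\sigma_{k-1}$ during phase $k$. Then
$$\sum_{k\ge1}W_k\le L/10+O(\sqrt L).$$

*Proof.* Only separators change $\sigma_{k-1}$ in phase $k$. Each of the four edges of ring $k-1$ has weight at least $r_{k-1}2^{-(k-1)}\ge r_k2^{-k}$. At a separator $n$, (2) therefore gives $\varphi(\delta_n(e))\le2^kd_n/r_k$ on these edges. By (2) and (7), the change of $\sigma_{k-1}$ is at most
$$8d_n/r_k+12\sqrt{2^{-k}d_n/r_k}.$$
The Schwarz inequality, (8) and $\varepsilon_k\sqrt{r_k}=1/\eta$ yield
$$W_k\le\frac{8E_k}{r_k}+12\sqrt{\frac{2^{-k}\nu_kE_k}{r_k}}\le(8\eta^2+4800\eta)E_k+12\sqrt{\frac{E_k}{r_k}} .$$
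Summing gives $\sum W_k\le D/20+12\eta\sqrt D$. Now use Lemma 5b. ∎

**Proposition 2.** Let a delay function $\ell$ satisfy (4). There are a measure $P$ of finite entropy on a product of three countable sets, and an $\ell$-regular order of its three two-dimensional marginals, such that

a) $P^*$ is not a limit point of $(P_n)$ in variation;

b) all three marginals of $P_n$ converge in variation to the prescribed ones;

c) $\liminf M(P_n)>M(P^*)$.

*Proof.* We use the construction above with $L$ large.

a) Since $e^\xi-1-\xi\ge e^\xi/2-1$, (6) gives, for $n\ge3$,
$$\xi_n(\omega)\le U(\omega):=\ln(2+2D)+\ln\bigl(1+1/p(\omega)\bigr).$$
On band $k$ we have $\ln(1+1/p)=O(k+1)$ by (5). Hence
$$\sum_\omega|v(\omega)|\,U(\omega)=O(\ln L).\tag{9}$$

At the end of phase $k$, apply Lemma 7 to the positive triangles of band $k$ and the bound $U$ to the negative ones. This gives
$$\sigma_k(n_k)\ge\sigma_{k-1}(n_k)-G_k,\qquad G_k=12\cdot2^{-k}\ln\frac2{\varepsilon_k}+\sum_{\omega\text{ in band }k}|v(\omega)|\,U(\omega).$$
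By (5) and (9), $\sum G_k=O(\ln L)$.

Since $P_1=P^{XY}\times P^Z$,
$$\sigma_0(n_0)=\sigma_0(1)=\ln\frac{p(x_1^0u_0^0)\,p(x_0^0u_1^0)}{p(x_0^0u_0^0)\,p(x_1^0u_1^0)}=L+O(1).$$
By induction on $k$ and Lemma 8, every step $n$ of phase $k$ satisfies
$$\sigma_{k-1}(n)\ge\sigma_0(n_0)-\sum_iW_i-\sum_iG_i\ge\tfrac9{10}L-O(\sqrt L).\tag{10}$$

We now pass from $\sigma_{k-1}$ back to $\sigma_0$. On the negative triangles of bands $1,2,\dots$ we have $|v|=p/8$, and always $-\xi\le1+(e^\xi-1-\xi)$. Use (6) for these triangles and (9) for the positive ones. We obtain
$$\sigma_{k-1}(n)-\sigma_0(n)\le D/8+O(\ln L)\le L/4+O(\ln L).\tag{11}$$
The constants in (10) and (11) depend on neither $k$ nor $n$. Thus, for large $L$,
$$\sigma_0(n)\ge L/2\qquad\text{for all }n\ge3.$$

By Lemma 5a, the expression defining $\sigma_0$ is continuous at $P^*$. Its value there is $2\ln\frac{1+\lambda^*}{1-\lambda^*}$, which does not depend on $L$. Choosing $L/2$ greater than this value proves a).

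b) For $n\ge3$ one marginal of $p_n$ is correct, so $p_n(\omega)$ is at most the largest weight of an edge of $\omega$. This bound is summable, since an edge lies in at most four triangles. Hence $(P_n)$ is relatively compact in variation. It suffices to show that every limit point $Q$ belongs to $\Phi$.

Let $P_n\to Q$ along a subsequence. Let $n'\le n$ be the last step for which steps $n'-2,n'-1,n'$ have three distinct kinds. Then $n'\to\infty$ and $a_{n'}\to0$. The order has no immediate repetitions, so steps $n'-1,\dots,n$ use only two kinds. Passing to a further subsequence, we may assume that $P_{n'}\to Q'\in\Phi$ and that the two kinds are always the same. Suppose they are $XZ$ and $YZ$; the other cases are identical.

Fix $z\in Z$. For $n'\le t\le n$ consider the finite sum
$$K_t=\sum_{\omega\ni z}Q'(\omega)\ln\frac{Q'(\omega)}{P_t(\omega)}.$$
Both measures give $z$ the mass $P(z)$, so $K_t\ge0$. For $t>n'$,
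$$K_{t-1}-K_t=\sum_eP(e)\ln\frac{P(e)}{P_{t-1}(e)}\ge0,$$
where $e$ runs over the edges at $z$ of the kind fitted in step $t$. Since $K_{n'}\to0$, also $K_n\to0$. Therefore $Q=Q'$ on the triangles containing $z$. As $z$ was arbitrary, $Q\in\Phi$.

c) Choose a convergent subsequence on which $M(P_n)$ tends to its lower limit. By a) and the proof of b), its limit $Q$ lies in $\Phi\setminus\{P^*\}$. Joint lower semicontinuity of $H$ gives $\liminf M(P_n)\ge M(Q)>M(P^*)$. ∎

*Remark.* By b), the failure cannot be detected by watching the errors of the marginals tend to zero. The excess in c) can also be made arbitrarily large. Replace each of the three variables by the tuple of its values in $t$ independent copies of the example. The fitting sequence and the minimizer are then replaced by their $t$-th powers, and the excess is multiplied by $t$.

## 5. Application to the characterization of admissible delays

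*Definition 4.* A delay function $\ell$ is *admissible for $m$ marginals* if, in every situation (S) with $m$ sets, the fitting sequence of every $\ell$-regular order converges to $P^*$ in variation.

For two marginals every delay function is admissible. As soon as both marginals have been fitted, the sequence has reached their conditional product, which is the minimizer by [12, Consequence 3]. For three marginals, Propositions 1 and 2 give the complete answer.

**Consequence 1.** A delay function $\ell$ is admissible for three marginals iff
$$\sum_n\frac1{n\sqrt{\ell(n)}}=\infty .$$
The condition is the same if only pair marginals of three countable variables of finite entropy are allowed. It is also the same if $H(P^*,P_n)\to0$ is required in place of convergence in variation.

For example, delays of order $(\ln n)^2(\ln\ln n)^2$ are admissible, while delays of order $(\ln n)^2(\ln\ln n)^{2+\varepsilon}$ with $\varepsilon>0$ are not.

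**Consequence 2.** Let $m\ge4$. For admissibility of $\ell$, divergence of $\sum1/(n\,\ell(n))$ is sufficient and divergence of $\sum1/(n\sqrt{\ell(n)})$ is necessary.

*Proof.* Sufficiency is Proposition 1. If (4) holds, apply Proposition 2 to $\ell'=\lceil\ell/(2m)\rceil$, which also satisfies (4). Add $m-3$ constant variables and prescribe their marginals. Fit all of these after each original step; this does not alter the measure. Since $\ell(n)\to\infty$, we have $(m-2)(\ell'(n)+1)\le\ell(n)$ for large $n$. So the new order is $\ell$-regular. ∎

Two questions remain open.

*Problem 1.* For $m\ge4$, what is the supremum of the exponents $\theta$ for which delays of order $(\ln n)^\theta$ are admissible? By Consequence 2 it lies between 1 and 2.

*Problem 2.* Our example uses zeros of the marginals. Does Consequence 1 remain true when $P$ is required to be strictly positive on a countable product?
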